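\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rema}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\W{\mathcal{W}}
\def\V{\mathcal{V}}
\def\Err{\mathcal{E}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Optimal Penalty Adaptation for the\\ Alternating Direction Method of Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The speed of the {\em Alternating Direction Method of Multipliers (ADMM)} depends on its penalty matrix, and solvers routinely change this matrix during a run. Adaptive stochastic ADMM learns the proximal function of the loss and competes with the best one in hindsight, but it leaves the penalty fixed. We ask whether the penalty can be learned as well, and how much changing it can gain on general convex problems.\\

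\noindent In this paper we determine the optimal rate. Suppose that there are $m$ linear constraints, that each block of the solution contributes $O(1)$ to each of them, and that the error is the objective gap plus the largest constraint violation. After $T$ iterations, ADMM with a penalty fixed in advance has worst-case error $\Omega(\sqrt m/T)$, while the best diagonal penalty in hindsight gives $O(1/T)$. We present a closed-form diagonal rule with error $O(\sqrt m/T^{3/2}+\log T/T)$. It needs no smoothness, strong convexity or Lipschitz continuity, and it has a stochastic version. We also prove that for $\log m\lesssim T\lesssim m$ no deterministic method improves on $\sqrt m/T^{3/2}$, even if it chooses an arbitrary full matrix at every step.
\end{abstract}

\section{Introduction}
ADMM~\cite{GlM,GaM} solves a linearly constrained convex problem by minimizing an augmented Lagrangian over two blocks in turn. With a fixed penalty, its averaged iterates converge at rate $O(1/T)$~\cite{HY,MS}. This order is optimal for methods that use Euclidean proximal steps~\cite{WS}. Stochastic ADMM~\cite{OHTG} replaces the loss by a sampled linearization plus a proximal term. Zhao, Yang, Zhang and Li~\cite{ZYZL} learn that term with diagonal or full-matrix AdaGrad~\cite{DHS} and compare it with the best proximal function in hindsight.

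One part of the bounds in~\cite{ZYZL} does not adapt. It is the term $(\beta\|Bv_*\|^2+\rho^2/\beta)/(2T)$, which comes from the penalty $\beta$. It typically grows as the square root of the number of constraints, and it is the whole error when the subproblems are solved exactly. Many rules for choosing the penalty have been proposed. They include residual balancing~\cite{HYW}, spectral rules~\cite{XFG}, and metric selection under smoothness and strong convexity~\cite{GB}. Recent work studies per-constraint penalties~\cite{LGF,QP} and tuning by online learning~\cite{ZGU,OP}. To our knowledge, none of these rules has been shown to improve the worst-case rate on general convex problems, and the limits of such rules have not been determined.

More is known for one linear problem, $\ell_\infty$ regression. The width reduction of Christiano et al.~\cite{CKMST} lowered the number of weighted least-squares solves from about $m^{1/2}$ to about $m^{1/3}$. Ene and Vladu~\cite{EV} obtained $O(m^{1/3}\epsilon^{-2/3}\log(1/\epsilon)+\epsilon^{-2}\log m)$ solves, and ball acceleration~\cite{CJJ} gives $\tilde O(m^{1/3}\epsilon^{-2/3})$. In that problem one block is an affine subspace and the other is a known box. In ADMM both blocks are arbitrary, and both are seen only through their subproblems. Lower bounds with the exponent $2/3$ are known for ball oracles~\cite{CJJ} and for matrix games~\cite{KS}, but those oracles do not let the method choose a metric.\\

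\noindent\textbf{Our contribution}. \ We measure feasibility by the largest constraint violation, and prove the following.
\begin{itemize}
\item A per-constraint rule with $O(m)$ extra arithmetic per iteration replaces the classical term $\|Bv_*\|_2/T$ by $\|Bv_*\|_2/T^{3/2}+\|Bv_*\|_\infty\log T/T$ (Theorem~\ref{thm:exact}). The same improvement holds with stochastic subgradients and an adaptive proximal function (Theorem~\ref{thm:stoch}).
\item The $T^{-3/2}$ term is optimal up to a constant among deterministic methods with quadratic subproblems, including those that use full matrices (Theorem~\ref{thm:lower}). The proof also shows that the exponent $m^{1/3}$ cannot be improved for black-box reweighted least squares.
\item On every problem, some fixed diagonal penalty gives a dimension-free $O(1/T)$ error (Proposition~\ref{prop:hind}). The price of not knowing this penalty is therefore a factor $\sqrt{m/T}$ (Corollary~\ref{cor:price}).
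\end{itemize}
The analysis uses several earlier ideas. The iterates are formed by dual averaging~\cite{Nes}, with residual-dependent weights as in projective splitting~\cite{ES}. The penalty has an exponential tail, as in the exponential multiplier method~\cite{TB}. The coupling of primal and dual variables in our potential follows Sherman's area-convex regularizer~\cite{She}. Charging a wide step to its energy is the idea behind width reduction~\cite{CKMST}. The lower bound uses a resisting oracle~\cite{NY}.\\

\noindent\textbf{Organization}. Section 2 contains the algorithm, its analysis and the lower bound. Section 3 compares the rates. Section 4 concludes.

\section{Alternating Direction Method of Multipliers with Adaptive Penalties}

\subsection{Problem Formulation}
As in~\cite{ZYZL}, we consider
\begin{equation}\label{eq:problem}
\min_{w\in\W,\,v\in\V} f(w,v):=\ell(w)+\varphi(v)\quad{\rm s.t.}\quad Aw+Bv=b .
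\end{equation}
Here $\W\subseteq\R^{d_1}$ and $\V\subseteq\R^{d_2}$ are convex sets, $\ell$ and $\varphi$ are convex functions, and $b\in\R^m$. We assume that there is a solution $(w_*,v_*)$, with value $f_*$, and that the subproblems below have minimizers. We write $\|x\|$ for the Euclidean norm and $\|x\|_M^2=x^\top Mx$. Logarithms are natural.

Let $z_*=-Bv_*=Aw_*-b$, and let $D$ and $D_2$ be known positive numbers with
\[
\|z_*\|_\infty\le D,\qquad \|z_*\|\le D_2 .
\]
One may always take $D_2=D\sqrt m$. For a given $\rho>0$, the error of $(w,v)\in\W\times\V$ is
\[
\Err(w,v)=f(w,v)-f_*+\rho\|Aw+Bv-b\|_\infty ,
\]
and $\Err=+\infty$ outside $\W\times\V$. This is the criterion of~\cite{ZYZL} with the maximum norm in place of the Euclidean norm; Remark~\ref{rem:euclid} settles the Euclidean case. If \eqref{eq:problem} has a Lagrange multiplier of $\ell_1$ norm at most $\rho/2$, then $\Err\le\epsilon$ implies that $|f-f_*|\le\epsilon$ and that every constraint holds to within $2\epsilon/\rho$. Our proofs do not need a multiplier to exist.

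Given a penalty matrix $M_t\succ0$, a center $z_t$ and a multiplier $\theta_t$, one ADMM iteration computes
\begin{align}
w_t&\in\arg\min_{w\in\W}\ \ell(w)+\langle\theta_t,Aw\rangle+\tfrac12\|Aw-b-z_t\|_{M_t}^2,\label{eq:w}\\
v_t&\in\arg\min_{v\in\V}\ \varphi(v)+\langle\theta_t,Bv\rangle+\tfrac12\|Aw_t+Bv-b\|_{M_t}^2.\label{eq:v}
\end{align}
Its primal residual, dual residual and energy are
\[
r_t=Aw_t+Bv_t-b,\qquad s_t=-M_t(Bv_t+z_t),\qquad E_t=\|r_t\|_{M_t}^2+\|s_t\|_{M_t^{-1}}^2 .
\]
{\em Classical ADMM with penalty $M$} takes $M_t=M$, $z_1=\theta_1=0$, $z_{t+1}=-Bv_t$ and $\theta_{t+1}=\theta_t+Mr_t$. It outputs the plain averages of $w_t$ and $v_t$ over $t\le T$.

\subsection{Algorithm}
Fix the number $T$ of iterations, and put
\[
L=4D+\frac{3D_2}{\sqrt T},\qquad \tau_0=\frac{8\rho\,(L+D\log T)}{T}.
\]
The algorithm has one parameter $\tau\ge\tau_0$. A constraint whose accumulated primal residual is $p$ receives the penalty
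\[
\mu(p)=\begin{cases}\dfrac{\tau}{(L+2D-|p|)^2},&|p|\le L,\\[3mm] \dfrac{\tau}{4D^2}\,e^{(|p|-L)/D},&|p|\ge L.\end{cases}
\]
The two pieces have equal values and derivatives at $|p|=L$. We set $\mu'(0)=0$. Differentiation shows that
\begin{equation}\label{eq:mu}
\mu\text{ is even and convex},\qquad |\mu'|\le\mu/D,\qquad \sqrt{\tau/\mu}\text{ is $1$-Lipschitz}.
\end{equation}
Let $\psi$ be defined by $\psi''=\mu$ and $\psi(0)=\psi'(0)=0$; it has a closed form. If the accumulated dual residual of the constraint is $q$, then its center and its multiplier are
\[
\zeta(p,q)=\max\{-D,\min\{D,\,q/\mu(p)\}\},\qquad
\vartheta(p,q)=\psi'(p)-\tfrac12\mu'(p)\,\zeta(p,q)^2 .
\]
The method is stated in Algorithm~\ref{alg}. With constant $\mu$, no clipping in $\zeta$, and $\alpha_t=1$, it would be classical ADMM.

\begin{algorithm}[htpb]
\caption{ADMM with Adaptive Penalties.}\label{alg}
\begin{algorithmic}
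\STATE {\bf Initialize:} $R_0=S_0=0\in\R^m$.
\FOR{$t=1,2,\dots,T$}
\STATE Set $M_t=\diag(\mu(R_{t-1,i}))$, \ $z_{t,i}=\zeta(R_{t-1,i},S_{t-1,i})$, \ $\theta_{t,i}=\vartheta(R_{t-1,i},S_{t-1,i})$;
\STATE Compute $w_t$ by \eqref{eq:w} and $v_t$ by \eqref{eq:v};
\STATE Set $\alpha_t=\min\{1/16,\ \sqrt\tau/(4\|r_t\|_{M_t})\}$, with $\alpha_t=1/16$ if $r_t=0$;
\STATE Update $R_t=R_{t-1}+\alpha_tr_t$ and $S_t=S_{t-1}+\alpha_ts_t$;
\ENDFOR
\STATE {\bf Output:} $(\bar w,\bar v)=\sum_t\alpha_t(w_t,v_t)/\sum_t\alpha_t$.
\end{algorithmic}
\end{algorithm}

The weight $\alpha_t$ keeps the penalties from changing too quickly. It falls below $1/16$ only when the residual is large, and we shall see that a large residual is itself a source of progress.

\subsection{Analysis}
To cover stochastic losses later, we allow an error in the $w$-step. With $x_t=Aw_t-b$, we only require that $w_t\in\W$ and
\begin{equation}\label{eq:inexact}
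\ell(w_t)-\ell(w_*)\le\langle\theta_t+M_t(x_t-z_t),\,z_*-x_t\rangle+\varepsilon_t
\end{equation}
for some real number $\varepsilon_t$. For the exact step \eqref{eq:w}, first-order optimality gives this with $\varepsilon_t=0$. We begin with the standard one-step inequality, written for arbitrary $M_t$, $z_t$ and $\theta_t$.

\begin{lemma}\label{lem:step}
If \eqref{eq:inexact} and \eqref{eq:v} hold, then
\[
f(w_t,v_t)-f_*\le-\langle\theta_t,r_t\rangle+\langle z_*-z_t,s_t\rangle-\tfrac12E_t+\varepsilon_t .
\]
\end{lemma}
\begin{proof}
Optimality in \eqref{eq:v} gives $\varphi(v_t)-\varphi(v_*)\le\langle\theta_t+M_tr_t,\,x_t-r_t-z_*\rangle$. We add this to \eqref{eq:inexact} and use $x_t-z_t=r_t+M_t^{-1}s_t$:
\begin{align*}
f(w_t,v_t)-f_*-\varepsilon_t&\le-\langle\theta_t+M_tr_t,r_t\rangle+\langle s_t,z_*-x_t\rangle\\
&=-\langle\theta_t,r_t\rangle+\langle z_*-z_t,s_t\rangle-E_t-\langle r_t,s_t\rangle .
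\end{align*}
Finally, $|\langle r_t,s_t\rangle|\le E_t/2$.
\end{proof}

The linear terms of Lemma~\ref{lem:step} will telescope against the potential
\[
\Phi(R,S)=\sum_{i=1}^m\phi(R_i,S_i),\qquad
\phi(p,q)=\psi(p)+\max_{|z|\le D}\big\{zq-\tfrac12\mu(p)z^2\big\}.
\]
The maximum is attained at $\zeta(p,q)$, and $\Phi(0,0)=0$. The next lemma bounds the increments of this potential.

\begin{lemma}\label{lem:smooth}
If $\mu(p)h^2\le\tau/16$, then for all real $q$ and $k$,
\[
\phi(p+h,q+k)-\phi(p,q)\le\vartheta(p,q)h+\zeta(p,q)k+4\big(\mu(p)h^2+k^2/\mu(p)\big).
\]
\end{lemma}
\begin{proof}
Write $\mu_0=\mu(p)$, $z_0=\zeta(p,q)$ and $\nu=\mu(p+h)-\mu_0$. Since $|h|\le\frac14\sqrt{\tau/\mu_0}$, the Lipschitz property in \eqref{eq:mu} gives $\mu\le\frac{16}9\mu_0\le2\mu_0$ between $p$ and $p+h$. Together with the other two properties, this yields
\[
\psi(p+h)-\psi(p)\le\psi'(p)h+\mu_0h^2,\qquad \nu\ge\mu'(p)h,\qquad D|\nu|\le2\mu_0|h| .
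\]
Let $|z|\le D$. Since $z_0$ maximizes a $\mu_0$-strongly concave function on $[-D,D]$,
\[
zq-\tfrac12\mu_0z^2\le z_0q-\tfrac12\mu_0z_0^2-\tfrac12\mu_0(z-z_0)^2 .
\]
Since $|z^2-z_0^2|\le2D|z-z_0|$, we also have
\[
zk-\tfrac12\nu z^2\le z_0k-\tfrac12\mu'(p)z_0^2h+(|k|+2\mu_0|h|)\,|z-z_0| .
\]
Adding these two inequalities and maximizing over $z$ gives
\[
\phi(p+h,q+k)-\phi(p,q)\le\vartheta(p,q)h+z_0k+\mu_0h^2+\frac{(|k|+2\mu_0|h|)^2}{2\mu_0}.
\]
The last two terms equal $3\mu_0h^2+2|hk|+k^2/(2\mu_0)$, and $2|hk|\le\mu_0h^2+k^2/\mu_0$.
\end{proof}

We also need a lower bound on the potential.

\begin{lemma}\label{lem:range}
For all $R,S\in\R^m$, \ $\rho\|R\|_\infty+\langle z_*,S\rangle-\Phi(R,S)\le\tau T/4$.
\end{lemma}
\begin{proof}
If $|p|\le3D$, then $\mu(p)\le\tau/(L-D)^2\le2\tau/L^2$, because $L\ge4D$. If $|p|\ge3D$, then $|\mu'|\le\mu/D$ gives
\begin{equation}\label{eq:psi}
\psi(p)=\int_0^{|p|}y\,\mu(|p|-y)\,dy\ge\mu(p)\int_0^{3D}ye^{-y/D}dy=(1-4e^{-3})D^2\mu(p)\ge\tfrac34D^2\mu(p).
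\end{equation}
In both cases, $\frac12\mu(p)z^2\le\tau z^2/L^2+\frac23\psi(p)$ for $|z|\le D$. Taking $z=z_{*,i}$ in the definition of $\phi$, we obtain
\[
\langle z_*,S\rangle-\Phi(R,S)\le\sum_i\big(\tfrac12\mu(R_i)z_{*,i}^2-\psi(R_i)\big)
\le\frac{\tau D_2^2}{L^2}-\frac13\sum_i\psi(R_i)\le\frac{\tau T}9-\frac13\psi(\|R\|_\infty).
\]
It remains to show that $\rho p-\frac13\psi(p)\le\rho(L+D\log T)=\tau_0T/8$ for all $p\ge0$. This is clear for $p\le L$. For $p=L+Dy$ with $y\ge0$, we use \eqref{eq:psi} and $\tau\ge32\rho D/T$:
\[
\tfrac13\psi(p)\ge\frac{\tau}{16}e^y\ge\rho D\,e^{y-\log T}\ge\rho D(y-\log T).\qedhere
\]
\end{proof}

The three lemmas give a general bound, which we specialize in the next subsection.

\begin{thm}\label{thm:general}
Run Algorithm~\ref{alg} with $\tau\ge\tau_0$ and with any $w$-steps that satisfy \eqref{eq:inexact}. Let $Q=\max\{0,\sum_t\alpha_t\varepsilon_t\}$. Then
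\[
\Err(\bar w,\bar v)\le4\tau+\frac{16}{\tau}\Big(\frac\tau4+\frac QT\Big)^2 .
\]
\end{thm}
\begin{proof}
The choice of $\alpha_t$ ensures that $\mu(R_{t-1,i})(\alpha_tr_{t,i})^2\le\tau/16$ for every $i$. Lemma~\ref{lem:smooth} and $4\alpha_t\le1/4$ then give
\[
\Phi(R_t,S_t)-\Phi(R_{t-1},S_{t-1})\le\alpha_t\big(\langle\theta_t,r_t\rangle+\langle z_t,s_t\rangle+\tfrac14E_t\big).
\]
We add $\alpha_t$ times the inequality of Lemma~\ref{lem:step} and sum over $t$:
\[
\sum_t\alpha_t\big(f(w_t,v_t)-f_*\big)\le\langle z_*,S_T\rangle-\Phi(R_T,S_T)-\frac14\sum_t\alpha_tE_t+Q .
\]
Let $\Sigma=\sum_t\alpha_t$, so that $R_T=\Sigma\,(A\bar w+B\bar v-b)$. By convexity and Lemma~\ref{lem:range},
\begin{equation}\label{eq:master}
\Sigma\,\Err(\bar w,\bar v)\le\frac{\tau T}4+Q-\frac14\sum_t\alpha_tE_t .
\end{equation}
Every iteration satisfies
\[
4\tau\alpha_t+\tfrac14\alpha_tE_t\ge\frac{\tau}{64\alpha_t}.
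\]
Indeed, if $\alpha_t=1/16$, then the first term equals the right-hand side. Otherwise $E_t\ge\|r_t\|_{M_t}^2=\tau/(16\alpha_t^2)$, and the second term suffices. Since $\sum_t1/\alpha_t\ge T^2/\Sigma$, inequality \eqref{eq:master} becomes
\[
\Err(\bar w,\bar v)\le4\tau+\Big(\frac\tau4+\frac QT\Big)\frac T\Sigma-\frac{\tau}{64}\Big(\frac T\Sigma\Big)^2 .
\]
Maximizing the right-hand side over $T/\Sigma$ completes the proof.
\end{proof}

\subsection{Diagonal Matrix Penalties}
We first determine what a fixed penalty can achieve. For classical ADMM, $\theta_t=M\sum_{j<t}r_j$ and $z_{t+1}=z_t+M^{-1}s_t$. Hence
\[
\sum_t\big(\langle\theta_t,r_t\rangle+\tfrac12\|r_t\|_M^2\big)=\tfrac12\Big\|\sum_tr_t\Big\|_M^2,\qquad
\sum_t\big(\langle z_*-z_t,s_t\rangle-\tfrac12\|s_t\|_{M^{-1}}^2\big)\le\tfrac12\|z_*\|_M^2 .
\]
With $\bar r=A\bar w+B\bar v-b$, Lemma~\ref{lem:step} then gives the familiar bound
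\begin{equation}\label{eq:classical}
f(\bar w,\bar v)-f_*+\frac T2\|\bar r\|_M^2\le\frac{\|z_*\|_M^2}{2T}.
\end{equation}
For $M=(\rho/D_2)I$ this yields $\Err\le\rho D_2/T$. No matrix chosen in advance does better in the worst case.

\begin{prop}\label{prop:fixed}
Let $m\ge2$, $T\ge1$ and $M\succ0$. There is a problem with $\|z_*\|_\infty\le D$ on which classical ADMM with penalty $M$ has $\Err(\bar w,\bar v)\ge\rho D\sqrt m/(5T)$.
\end{prop}
\begin{proof}
Averaging over signs gives a vector $z_*\in\{\pm D\}^m$ with $\|z_*\|_M^2\ge D^2\tr M$. Let $i,j$ index the two smallest diagonal entries of $M$. Choose $e$ supported on $\{i,j\}$ with $e^\top Mz_*=0$ and $\|e\|_M=\|z_*\|_M$. Since $\|e\|_M\le2\|e\|_\infty\sqrt{\tr M/m}$, we have $\|e\|_\infty\ge D\sqrt m/2$.

Take $A=I$, $B=-I$, $b=0$ and $\ell=\varphi=0$. With $\omega=1/T$, let
\[
\V=\R z_*,\qquad \W=z_*+\R\,(z_*\cos\omega+e\sin\omega).
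\]
Step \eqref{eq:w} is the $M$-projection of $z_t-M^{-1}\theta_t$ onto $\W$, and step \eqref{eq:v} is that of $w_t+M^{-1}\theta_t$ onto $\V$. By induction, $z_t=(1+p_t)z_*$ and $M^{-1}\theta_t=q_te$, where $(p_1,q_1)=(-1,0)$ and
\[
(p_{t+1},q_{t+1})=\cos\omega\cdot(p_t\cos\omega-q_t\sin\omega,\ p_t\sin\omega+q_t\cos\omega).
\]
Thus $T\bar r=q_{T+1}e=-\cos^T(1/T)\sin(1)\,e$. Finally, $\cos^T(1/T)\ge1/2$ and $\sin1\ge4/5$.
\end{proof}

In hindsight, the factor $\sqrt m$ disappears.

\begin{prop}\label{prop:hind}
For every problem \eqref{eq:problem} and every $T$, there is a diagonal $M\succ0$ for which classical ADMM has $\Err(\bar w,\bar v)\le3\rho D/(2T)$.
\end{prop}
\begin{proof}
For $\pi$ in the probability simplex, let $M(\pi)=(\rho/D)\diag(\pi_i+1/m)$, and let $\bar r(\pi)$ be the resulting average residual.

We first check that $\bar r(\pi)$ is well defined and continuous. Each subproblem minimizes a block objective plus $\frac12\|x-c\|_M^2$, where $x=Aw-b$ or $x=-Bv$. Let $x$ and $x'$ come from minimizers for the data $(M,c)$ and $(M',c')$. Adding their optimality conditions gives
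\[
\|x-x'\|_{M'}^2\le\langle M(c-x)-M'(c'-x),\,x-x'\rangle .
\]
So $x$ is unique and depends continuously on $(M,c)$. By induction on $t$, the same holds for $\bar r$.

The correspondence $\pi\mapsto\arg\max_{\pi'}\sum_i\pi_i'\,\bar r_i(\pi)^2$ on the simplex has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point. There, $\|\bar r\|_M^2\ge(\rho/D)\|\bar r\|_\infty^2$ and $\|z_*\|_M^2\le2\rho D$. The claim now follows from \eqref{eq:classical} and $\rho\|\bar r\|_\infty\le\frac{T\rho}{2D}\|\bar r\|_\infty^2+\frac{\rho D}{2T}$.
\end{proof}

The penalty of Proposition~\ref{prop:hind} depends on the whole run. Algorithm~\ref{alg} sees the residuals one at a time, and it has the following rate.

\begin{thm}\label{thm:exact}
For every problem \eqref{eq:problem} and every $T\ge1$, Algorithm~\ref{alg} with $\tau=\tau_0$ satisfies
\[
\Err(\bar w,\bar v)\le\frac{120\,\rho D_2}{T^{3/2}}+\frac{40\,\rho D\,(4+\log T)}{T}.
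\]
\end{thm}
\begin{proof}
Theorem~\ref{thm:general} with $Q=0$ gives $\Err\le5\tau_0$.
\end{proof}

For $0<\epsilon\le1/2$, error $\epsilon\rho D$ is therefore reached in $O(m^{1/3}\epsilon^{-2/3}+\epsilon^{-1}\log(1/\epsilon))$ iterations. With a penalty fixed in advance, classical ADMM needs $\Omega(m^{1/2}\epsilon^{-1})$.

We next consider the stochastic setting of~\cite{ZYZL}, where $\ell(w)=\E_\xi\ell(w,\xi)$ and i.i.d.\ samples $\xi_t$ are available. Assume that $\W$ lies in a box $\mathcal Q$ whose sides are at most $D_w$. Assume also that, for all $w\in\W$, the vector $\ell'(w,\xi)$ has mean in $\partial\ell(w)$ and satisfies $\E\,\ell_i'(w,\xi)^2\le G_i^2$.

Choose $a>0$, $H_0=aI$, $\eta=D_w$ and any $\tilde w_1\in\mathcal Q$. In step \eqref{eq:w}, replace $\ell(w)$ by $\frac1{2\eta}\|w-\tilde w_t\|_{H_{t-1}}^2$. After $\alpha_t$ has been computed, draw $g_t=\ell'(w_t,\xi_t)$ and set
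\[
H_t=aI+\diag(\|g_{1:t,i}\|),\qquad \lambda_t=\tfrac1\eta H_{t-1}(w_t-\tilde w_t),\qquad
\tilde w_{t+1}=\Pi_{\mathcal Q}\big(\tilde w_t-\eta\alpha_tH_t^{-1}(g_t-\lambda_t)\big).
\]
Here $g_{1:t,i}=(g_{1,i},\dots,g_{t,i})$, and $\Pi_{\mathcal Q}$ clips each coordinate to the box.

\begin{thm}\label{thm:stoch}
Let $\Gamma=D_w\big(\sum_iG_i/\sqrt T+ad_1/T\big)$. With $\tau=\tau_0+4\Gamma$, the stochastic version satisfies
\[
\E\,\Err(\bar w,\bar v)\le32\,\Gamma+\frac{192\,\rho D_2}{T^{3/2}}+\frac{64\,\rho D\,(4+\log T)}{T}.
\]
\end{thm}
\begin{proof}
Let $\bar g_t$ be the conditional mean of $g_t$. The optimality condition of the modified step and the subgradient inequality show that \eqref{eq:inexact} holds with
\[
\varepsilon_t=\langle g_t-\lambda_t,w_t-w_*\rangle+\langle\bar g_t-g_t,w_t-w_*\rangle .
\]
Write $\Delta_t=w_t-\tilde w_t$ and $P_t=\frac1{2\eta}\big(\|\tilde w_t-w_*\|_{H_t}^2-\|\tilde w_{t+1}-w_*\|_{H_t}^2\big)$. Clipping is nonexpansive in every diagonal metric, and $H_t\succeq H_{t-1}$. Therefore
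\[
\alpha_t\langle g_t-\lambda_t,\tilde w_t-w_*\rangle\le P_t+\frac{\eta\alpha_t^2}2\|g_t-\lambda_t\|_{H_t^{-1}}^2
\le P_t+\eta\alpha_t^2\|g_t\|_{H_t^{-1}}^2+\frac{\alpha_t^2}\eta\|\Delta_t\|_{H_{t-1}}^2 .
\]
By Young's inequality,
\[
\alpha_t\langle g_t-\lambda_t,\Delta_t\rangle\le\frac{\eta\alpha_t}2\|g_t\|_{H_t^{-1}}^2+\frac{\alpha_t}{2\eta}\|\Delta_t\|_{H_t}^2-\frac{\alpha_t}\eta\|\Delta_t\|_{H_{t-1}}^2 .
\]
We add these bounds and use $\alpha_t\le1/16$ and $\|\Delta_t\|_\infty\le D_w$:
\[
\alpha_t\langle g_t-\lambda_t,w_t-w_*\rangle\le P_t+\frac\eta{16}\|g_t\|_{H_t^{-1}}^2+\frac{D_w^2}{32\eta}\tr(H_t-H_{t-1}).
\]
Summation by parts gives $\sum_tP_t\le D_w^2\tr H_T/(2\eta)$. By \cite[Lemma 4]{DHS}, $\sum_t\|g_t\|_{H_t^{-1}}^2\le2\sum_i\|g_{1:T,i}\|\le2\tr H_T$. Hence the last display sums to at most $\frac{21}{32}D_w\tr H_T$. By Minkowski's inequality, this quantity has $L^2$ norm at most $\frac{21}{32}T\Gamma$.

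Both $\alpha_t$ and $w_t$ are determined before $\xi_t$ is drawn. So the terms $\alpha_t\langle\bar g_t-g_t,w_t-w_*\rangle$ are martingale differences, and their sum has $L^2$ norm at most $\frac1{16}D_w\sqrt T\sum_iG_i\le\frac1{16}T\Gamma$. Thus $(\E Q^2)^{1/2}\le T\Gamma\le\tau T/4$. Theorem~\ref{thm:general} now gives $\E\,\Err\le8\tau$.
\end{proof}

\begin{rema}
The term $\Gamma$ has the same order as the AdaGrad term of \cite[Theorem 2]{ZYZL} under these moment bounds. The penalty term of that theorem is at least $\rho\|z_*\|/T$ for every $\beta$. Our method needs a bound on the sum $\sum_iG_i$, which theirs does not. Neither method needs the individual $G_i$.\end{rema}

\subsection{Full Matrix Penalties}
We now show that full matrices cannot improve the $T^{-3/2}$ term. We use problems with $A=I$, $B=-I$, $b=0$ and $\ell=\varphi=0$, in which $\W$ and $\V$ are affine subspaces of $\R^m$.

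A {\em call} specifies one of the two blocks, a matrix $M\succ0$ and a vector $c$. It returns the minimizer of $\|x-c\|_M$ over that block. Linear terms and quadratic proximal terms can be absorbed into $(M,c)$, and the values and gradients of $\ell$ and $\varphi$ carry no information. A {\em deterministic method} chooses its calls and its output as arbitrary functions of the earlier answers. This includes all deterministic penalty rules, proximal functions, extrapolations and restarts.

The adversary will need a spike and a flat vector that have the same length in the method's metric. Let $\one_j$ be the $j$th coordinate vector, and let $\R^J$ be the space of vectors supported on $J$.

\begin{prop}\label{prop:pair}
Let $M\succ0$, $|J|\ge m/2$ and $1\le k\le m/8$. Let $U\subseteq\R^J$ be a subspace of codimension at most $k-1$ in $\R^J$. Then there are orthogonal vectors $e,h\in U$ and an index $j$ such that $\|e\|_M=\|h\|_M$ and
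\[
\|e-\one_j\|^2\le\frac{4k}m,\qquad \|e\|^2\ge\frac12,\qquad \|h\|^2\le8,\qquad \|h\|_\infty\le9\sqrt{\frac{\log m}m}.
\]
\end{prop}
\begin{proof}
Let $P$ be the orthogonal projector onto $U$, and let $\Lambda=\tr(MP)>0$. For $g$ uniform on $\{\pm1\}^m$, the variable $Z=\|Pg\|_M^2$ has mean $\Lambda$ and is at most $m\Lambda$. By Hoeffding's inequality, the event $\|Pg\|_\infty>3\sqrt{\log m}$ has probability at most $2m^{-7/2}$. It therefore contributes at most $\Lambda/2$ to $\E Z$. Hence some $h_0=Pg$ satisfies
\[
\|h_0\|_M^2\ge\Lambda/2,\qquad \|h_0\|^2\le m,\qquad \|h_0\|_\infty\le3\sqrt{\log m}.
\]
Let $P'$ be the orthogonal projector onto $U\cap h_0^\perp$. Then
\[
\sum_{j\in J}\|P'\one_j\|_M^2=\tr(MP')\le\Lambda,\qquad \sum_{j\in J}\|\one_j-P'\one_j\|^2\le k .
\]
Divide these sums by $\Lambda$ and $k$ respectively, add them, and average over $J$. This gives a $j$ for which $e=P'\one_j$ has $\|e\|_M^2\le4\Lambda/m$ and $\|e-\one_j\|^2\le4k/m$. In particular $\|e\|^2=1-\|e-\one_j\|^2\ge1/2$. Finally, put $h=(\|e\|_M/\|h_0\|_M)\,h_0$. The scaling factor is at most $\sqrt{8/m}$.
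\end{proof}

\begin{thm}\label{thm:lower}
Consider a deterministic method that makes $n$ calls and outputs $(\hat w,\hat v)$. Put $K=n+2$, and assume that $\log m\le K\le m/40$. Then there are affine subspaces $\W$ and $\V$, with a common point $z_*$ satisfying $\|z_*\|_\infty\le D$, for which the following hold.
\begin{enumerate}
\item[(i)] If $\hat w\in\W$ and $\hat v\in\V$, then $\|\hat w-\hat v\|_\infty\ge D\sqrt m/(200K^{3/2})$. Consequently
\[
\Err(\hat w,\hat v)\ge\frac{\rho D\sqrt m}{200\,K^{3/2}}.
\]
\item[(ii)] If $\hat w\in\W$, then $\|\hat w\|_\infty\ge D\sqrt m/(400K^{3/2})$.
\end{enumerate}
\end{thm}
\begin{proof}
Append the calls $(\W,I,\hat w)$ and $(\V,I,\hat v)$, so that there are $K$ calls in all. Let call $t$ have data $(M_t,c_t)$. Put $\chi_t=1$ if it is made to $\W$, and $\chi_t=-1$ otherwise.

\medskip\noindent{\em Construction.} Let $\sigma=\frac D{36}\sqrt{m/K}$ and $u_0=0$. At call $t$ we define vectors $e_t,h_t,a_t,u_t,n_t$ as follows. Let $J_t=\{j:|u_{t-1,j}|\le D/2\}$, and let $U_t$ consist of the vectors in $\R^{J_t}$ that are orthogonal to
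\[
M_tc_t\qquad\text{and}\qquad e_s,\ h_s,\ M_te_s,\ M_th_s,\ n_s\quad(s<t).
\]
These are at most $5K-1$ conditions, and we check below that $|J_t|\ge m/2$. Proposition~\ref{prop:pair} with $k=5K$ provides $e_t,h_t\in U_t$. We may replace $e_t$ by $-e_t$. For either sign,
\[
e_t=\pm\one_{j_t}+\delta_t,\qquad \|\delta_t\|^2\le20K/m .
\]
We choose the sign so that $\chi_t\delta_t$ has nonpositive inner product with $\sum_{s<t}\chi_s\delta_s/\|e_s\|^2$. Then we set
\[
a_t=u_{t-1}+\sigma(h_t+e_t),\qquad u_t=u_{t-1}+2\sigma h_t .
\]
The answer $x_t$ to call $t$ is the $M_t$-projection of $c_t$ onto $\mathcal A_t={\rm aff}\{a_s:s\le t,\ \chi_s=\chi_t\}$. We put $n_t=M_t(x_t-c_t)$. After the last call, we define $z_*=u_K$ and
\[
\W={\rm aff}\big(\{a_t:\chi_t=1\}\cup\{z_*\}\big),\qquad
\V={\rm aff}\big(\{a_t:\chi_t=-1\}\cup\{z_*\}\big).
\]

\medskip\noindent{\em Size of the solution.} All the vectors $e_t$ and $h_t$ are mutually orthogonal. Hence $\|u_t\|^2\le32\sigma^2K\le D^2m/8$. So at most $m/2$ coordinates of $u_t$ exceed $D/2$ in absolute value, which proves $|J_{t+1}|\ge m/2$ inductively. A coordinate changes only when its absolute value is at most $D/2$, and it then changes by at most $18\sigma\sqrt{\log m/m}\le D/2$. Thus $\|z_*\|_\infty\le D$.

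\medskip\noindent{\em Consistency of the answers.} We show that $x_t$ is the $M_t$-projection of $c_t$ onto the final block. The point $x_t$ lies in that block, and $n_t$ is orthogonal to the directions of $\mathcal A_t$. It therefore suffices to show that $n_t$ is orthogonal to $z_*-a_t$ and to $a_s-a_t$ for all $s>t$.

Each of these vectors equals $\sigma(h_t-e_t)$ plus a combination of later vectors $e_{s'},h_{s'}$, and the later vectors are orthogonal to $n_t$ by construction. Moreover, $x_t-c_t=\gamma(h_t+e_t)+y$, where $\gamma$ is a scalar and $y$ lies in the span of $c_t$ and the earlier vectors $e_{s'},h_{s'}$. Both $e_t$ and $h_t$ are orthogonal to $M_ty$. Hence
\[
\langle n_t,h_t-e_t\rangle=\gamma\big(\|h_t\|_{M_t}^2-\|e_t\|_{M_t}^2\big)=0 .
\]
So on the final problem the method makes the same calls and returns the same output.

\medskip\noindent{\em Separation.} Let $\theta=\sum_t\chi_te_t/\|e_t\|^2$. By the choice of signs,
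\[
\Big\|\sum_t\frac{\chi_t\delta_t}{\|e_t\|^2}\Big\|^2\le4\sum_t\|\delta_t\|^2\le\frac{80K^2}m,
\qquad\text{so}\qquad \|\theta\|_1\le2K+\sqrt{80}\,K\le11K .
\]
Orthogonality gives $\langle\theta,a_t\rangle=\sigma\chi_t$, and hence $\langle\theta,x_t\rangle=\sigma\chi_t$, for every $t$. If $\hat w\in\W$, then $\hat w$ is the answer to the first appended call, so $\langle\theta,\hat w\rangle=\sigma$. In the same way, $\hat v\in\V$ implies $\langle\theta,\hat v\rangle=-\sigma$. H\"older's inequality gives $\|\hat w\|_\infty\ge\sigma/(11K)$ in case (ii), and $\|\hat w-\hat v\|_\infty\ge2\sigma/(11K)$ in case (i).
\end{proof}

\section{Comparison of the Rates}
Theorem~\ref{thm:exact} with $D_2=D\sqrt m$, Theorem~\ref{thm:lower} with $n=2T$, and Proposition~\ref{prop:hind} together give the following.

\begin{cor}\label{cor:price}
Let $m$ be sufficiently large and let $\log m\le T\le m/\log^2m$. Consider the problems \eqref{eq:problem} with $m$ constraints and $\|Bv_*\|_\infty\le D$. The least worst-case error of a deterministic method that solves $2T$ subproblems with quadratic penalties is
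\[
\Theta\big(\rho D\sqrt m\,/\,T^{3/2}\big),
\]
and diagonal penalties attain this order. For every such method there is a problem on which its error is $\Omega(\sqrt{m/T})$ times that of classical ADMM with the best fixed diagonal penalty.
\end{cor}

For larger $T$, Algorithm~\ref{alg} is within a factor $O(\log T)$ of the hindsight bound. Table~\ref{tab} collects the rates. We have not optimized the constants, and we report no experiments.

\begin{table}[htpb]
\centering
\caption{Worst-case error after $T$ iterations, in units of $\rho D$.}\label{tab}
\renewcommand*\arraystretch{1.25}
\begin{tabular}{|l|l|l|l|}\hline
Choice of penalty & Matrices & Error & Result\\ \hline\hline
Fixed in advance (classical ADMM) & scalar or full & $\Theta(\sqrt m/T)$ & \eqref{eq:classical}, Proposition~\ref{prop:fixed}\\
Fixed in hindsight (classical ADMM) & diagonal & $O(1/T)$ & Proposition~\ref{prop:hind}\\
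Algorithm~\ref{alg} & diagonal & $O(\sqrt m/T^{3/2}+\log(eT)/T)$ & Theorem~\ref{thm:exact}\\
Any deterministic rule, $\log m\lesssim T\lesssim m$ & full & $\Omega(\sqrt m/T^{3/2})$ & Theorem~\ref{thm:lower}\\ \hline
\end{tabular}
\end{table}

\begin{rema}\label{rem:euclid}
The vector $\theta$ in the proof of Theorem~\ref{thm:lower} has $\|\theta\|\le\sqrt{2K}$. So in case (i) the same problems force $\|\hat w-\hat v\|\ge D\sqrt m/(26K)$. By \eqref{eq:classical}, a fixed scalar penalty attains this order. Thus, for the Euclidean residual and in the range of Theorem~\ref{thm:lower}, no deterministic adaptation gains more than a constant factor in the worst case. The gain in Theorem~\ref{thm:exact} comes from spreading the violation over many constraints.
\end{rema}

\begin{rema}
Consider minimizing $\|w\|_\infty$ over an affine subspace $\W$ that is accessed through weighted least-squares solves. By Theorem~\ref{thm:lower}(ii), a deterministic method needs $\Omega(m^{1/3})$ solves for any constant-factor approximation, even with full weight matrices and arbitrary centers. The exponent $m^{1/3}$ of~\cite{CKMST,EV,CJJ} is therefore optimal in this model. In the other direction, suppose that $\W$ meets $\V=[-D,D]^m$. Then Theorem~\ref{thm:exact} finds $\bar w\in\W$ with $\|\bar w\|_\infty\le(1+\epsilon)D$ in $O(m^{1/3}\epsilon^{-2/3}+\epsilon^{-1}\log(1/\epsilon))$ solves.
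\end{rema}

\section{Conclusion}
Adapting the penalty accelerates ADMM on general convex problems when feasibility is measured constraint by constraint. A diagonal rule improves the dimension-dependent part of the error from $\sqrt m/T$ to $\sqrt m/T^{3/2}$, and no deterministic rule with full matrices improves it further in the range of Corollary~\ref{cor:price}. The guarantee of the best penalty in hindsight can be matched, up to a logarithm, once $T$ is about $m$, and not much earlier. Our lower bound does not cover randomized methods or nonquadratic subproblems, and we have not shown that the factor $\log T$ in Theorem~\ref{thm:exact} is necessary.

\end{document}
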